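\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\alph*)}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem*{ggmm}{Algorithm GGMM}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NP}{\widehat{\mathcal N}^P_D}

\title{A Short Convergence Proof for Projection-based Methods with Momentum
under Nonconvex Geometric Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lapucci and Scuppa proved that a projected gradient method with momentum, run
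on an arbitrary closed set, accumulates only at Bouligand stationary points if
the objective is continuously differentiable, and only at proximally
stationary points if its gradient is locally Lipschitz. We give a short,
self-contained proof of this result.

We first observe that a backtracking search can fail at every stepsize only if
it starts from a stationary point. We then let the iterates converge while
holding the backtracking index fixed. In the limit, either the accumulation
point is a fixed point of a projected gradient step, or an entire search fails
there. This dichotomy gives both kinds of stationarity at once, and it
replaces the uniform estimates on which the earlier proofs rest.

The argument covers the original and the revised form of the method. It also
shows that the lower boundedness and uniform continuity hypotheses previously
attached to the max-rule can be dropped.
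\end{abstract}

\section{Introduction}

Let $\X$ be a Euclidean space, and consider the problem
\begin{equation}\label{eqn:prob}
\min_{x\in\X}\; f(x)\qquad\text{s.t. } x\in D,
\end{equation}
where $f:\X\to\mathbb R$ is continuously differentiable and $D\subseteq\X$ is
nonempty and closed. These hypotheses hold throughout the paper. Sets of
sparse vectors and of low-rank matrices are typical choices of $D$.

Three first-order conditions are in use for~\eqref{eqn:prob}. Each asks that
$-\nabla f(x)$ lie in a normal cone to $D$ at $x$. From the weakest to the
strongest, they are:
\begin{itemize}
\item \emph{M-stationarity} (Mordukhovich), for the limiting normal cone;
\item \emph{B-stationarity} (Bouligand), for the regular normal cone;
\item \emph{P-stationarity} (proximal), for the proximal normal cone.
\end{itemize}

For the projected gradient method (PGM) with backtracking, M-stationarity of
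the accumulation points was obtained in~\cite{JKMW,KM,DM}. With a globally
Lipschitz gradient and a small constant stepsize, P-stationarity follows
from~\cite{TSP,Pau}. Olikier and Waldspurger~\cite{OW} then showed that PGM
with backtracking accumulates at B-stationary points, and at P-stationary
points if $\nabla f$ is locally Lipschitz. Kume and Yamada~\cite{KY} extended
the second statement to composite problems. The first is the delicate one,
because the stepsizes may vanish and a limit of regular normals need not be a
regular normal.

Lapucci and Scuppa~\cite{LS1} added to PGM a momentum term that is damped
during the backtracking, obtaining the Geometric Gradient Method with Momentum
(GGMM). They proved M-stationarity when the momentum fades out only
asymptotically~\cite[Thm.~4.5]{LS1}, and B- and P-stationarity when it is
switched off below a stepsize threshold $\tau>0$
\cite[Thms.~4.8 and~4.12]{LS1}. A revised version~\cite{LS2} reaches B- and
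P-stationarity without the threshold, and admits a relaxed max-rule.

The proofs of B-stationarity in~\cite{OW,LS1,LS2} are the only ones we know in
this generality, and they follow one plan. Around a point that is not
B-stationary, they construct a ball and an interval of stepsizes on which the
line search is sure to succeed. This takes a uniform contraction estimate for
the distance to $D$~\cite[Prop.~5.2]{OW}, which~\cite{LS1,LS2} import,
followed by a chain of remainder bounds with tuned constants
(\cite[Prop.~5.3]{OW}, \cite[Prop.~4.7]{LS1}, \cite[Prop.~4.5]{LS2}).
P-stationarity is then treated separately.

Our proof needs none of these estimates. Its main idea is to take two limits
in a different order. The usual analysis of backtracking follows the
\emph{last} rejected trial of each iteration, so that the base point and the
stepsize move together. We follow the \emph{$j$-th} trial for a fixed $j$. Its
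stepsize stays away from zero, so its failure passes to the accumulation point
by continuity, and the momentum term disappears on the way. Only then do we
let $j\to\infty$, at a base point that no longer moves. A similar passage to
the limit shows that the steps vanish along convergent subsequences. It treats
the max-rule and the average-rule together, without the extra hypotheses on
$f$ in~\cite[Assumption~4.2]{LS1} and~\cite[Assumption~4.1]{LS2}. The other
ingredients are known; we prove all of them and give their origin where they
appear.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:endless}
studies a search that fails at every stepsize. In Section~\ref{sec:alg} we
recall GGMM and prove that its backtracking is finite
(Section~\ref{sec:finite}), that its accumulation points are stationary
(Section~\ref{sec:stat}) and that its stationarity measure vanishes
(Section~\ref{sec:measure}). Section~\ref{sec:conclusions} concludes.

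\section{Preliminaries}\label{sec:prelim}

We write $d_S(u)$ for the distance from $u$ to a set $S$, and
$P_D(u)=\{y\in D\mid \|y-u\|=d_D(u)\}$ for the nonempty set of projections of
$u$ onto $D$. The graph of $P_D$ is closed, since $D$ is closed and $d_D$ is
continuous.

Let $x\in D$, $t>0$, $g\in\X$ and $y\in P_D(x-tg)$. Expanding
$\|y-x+tg\|^2\le\|z-x+tg\|^2$ gives
\begin{equation}\label{eqn:min}
\langle g,y-x\rangle+\frac{\|y-x\|^2}{2t}
\le\langle g,z-x\rangle+\frac{\|z-x\|^2}{2t}\qquad\forall\,z\in D.
\end{equation}
The choice $z=x$, followed by the Cauchy--Schwarz inequality, yields
\begin{equation}\label{eqn:proj}
\langle g,y-x\rangle\le-\frac{\|y-x\|^2}{2t}
\qquad\text{and}\qquad \|y-x\|\le 2t\|g\|.
\end{equation}

\begin{definition}
Let $x\in D$.
\begin{itemize}
\item The \emph{tangent cone} $T_D(x)$ consists of the vectors $w$ for which
there are $w_n\to w$ and positive $\lambda_n\to0$ with $x+\lambda_nw_n\in D$.
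\item The \emph{regular normal cone} $\widehat{\mathcal N}_D(x)$ consists of
the vectors $v$ with $\langle v,w\rangle\le0$ for all $w\in T_D(x)$.
\item The \emph{limiting normal cone} $\mathcal N_D(x)$ consists of the limits
of sequences $v_n\in\widehat{\mathcal N}_D(x_n)$ with $x_n\in D$ and
$x_n\to x$.
\item The \emph{proximal normal cone} $\NP(x)$ consists of the vectors $v$
with $x\in P_D(x+tv)$ for some $t>0$.
\end{itemize}
The point $x$ is \emph{M-}, \emph{B-} or \emph{P-stationary} if $-\nabla f(x)$
belongs to $\mathcal N_D(x)$, $\widehat{\mathcal N}_D(x)$ or $\NP(x)$,
respectively.
\end{definition}

One has $\NP(x)\subseteq\widehat{\mathcal N}_D(x)\subseteq\mathcal N_D(x)$
\cite[Ch.~6]{RW}. Thus P-stationary points are B-stationary, and B-stationary
points are M-stationary.

\section{An Endless Backtracking Certifies Stationarity}\label{sec:endless}

Fix $c,\delta\in(0,1)$.

\begin{definition}
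A quadruple $(x,t,g,y)$ with $x\in D$, $t>0$ and $g\in\X$ is a \emph{failed
trial} if
\begin{equation}\label{eqn:failed}
y\in P_D(x-tg)\qquad\text{and}\qquad f(y)\ge f(x)-\frac{c}{2t}\|y-x\|^2 .
\end{equation}
\end{definition}

The inequality is not strict and the graph of $P_D$ is closed. Hence \emph{a
limit of failed trials is a failed trial, provided that the limiting stepsize
is positive.}

We start with the standard mean value estimate for rejected steps,
cf.~\cite{JKMW,KM} and~\cite[Prop.~4.4]{LS1}.

\begin{proposition}\label{prop:short}
For every failed trial $(x,t,g,y)$, there is a point $\xi$ on the segment
$[x,y]$ such that
\begin{equation}\label{eqn:short}
(1-c)\|y-x\|\le 2t\,\|\nabla f(\xi)-g\|.
\end{equation}
Consequently, if $(x_n,t_n,g_n,y_n)$ are failed trials with $x_n\to\bar x$,
$t_n\to0$ and $g_n\to\nabla f(\bar x)$, then $\|y_n-x_n\|/t_n\to0$.
\end{proposition}

\begin{proof}
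Choose $\xi\in[x,y]$ with $f(y)-f(x)=\langle\nabla f(\xi),y-x\rangle$. By
\eqref{eqn:failed} and~\eqref{eqn:proj},
\[
-\frac{c}{2t}\|y-x\|^2
\le\langle\nabla f(\xi)-g,y-x\rangle+\langle g,y-x\rangle
\le\|\nabla f(\xi)-g\|\,\|y-x\|-\frac{\|y-x\|^2}{2t},
\]
which gives~\eqref{eqn:short}. In the second claim, $y_n\to\bar x$ by
\eqref{eqn:proj}. So $\xi_n\to\bar x$ and $\nabla f(\xi_n)-g_n\to0$.
\end{proof}

The next result is the only place where tangent vectors are used. The idea of
matching the stepsize to the scale of a tangent sequence comes
from~\cite[Prop.~5.2]{OW}. Here it is needed at a single point only.

\begin{proposition}\label{prop:endless}
Let $t_0>0$ and $t_j=\delta^jt_0$. Suppose that $(x,t_j,g_j,y_j)$ is a failed
trial for every $j\in\N$, and that $g_j\to\nabla f(x)$.
\begin{enumerate}
\item The point $x$ is B-stationary.
\item If $\nabla f$ is locally Lipschitz and $g_j=\nabla f(x)$ for all large
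$j$, then $y_j=x$ for all large $j$. In particular, $x$ is P-stationary.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:short}, $\|y_j-x\|/t_j\to0$.

(a) Let $w\in T_D(x)$, with $x+\lambda_nw_n\in D$, $w_n\to w$ and
$0<\lambda_n\to0$. Fix $\varepsilon>0$. For each large $n$ there is $j=j(n)$
with $\varepsilon\delta t_j<\lambda_n\le\varepsilon t_j$, and $j(n)\to\infty$.
Apply~\eqref{eqn:min} to the $j$-th trial with $z=x+\lambda_nw_n$, drop the
square on its left-hand side, and divide by $\lambda_n$. We get
\[
\langle g_j,w_n\rangle+\frac{\varepsilon}{2}\|w_n\|^2
\;\ge\;\frac{\langle g_j,y_j-x\rangle}{\lambda_n}
\;\ge\;-\frac{\|g_j\|}{\varepsilon\delta}\cdot\frac{\|y_j-x\|}{t_j}.
\]
Letting $n\to\infty$ gives
$\langle\nabla f(x),w\rangle+\frac\varepsilon2\|w\|^2\ge0$. As $\varepsilon$
is arbitrary, $\langle\nabla f(x),w\rangle\ge0$.

(b) Let $L$ be a Lipschitz constant of $\nabla f$ near $x$. Since $y_j\to x$,
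\eqref{eqn:short} gives $(1-c)\|y_j-x\|\le2t_jL\|y_j-x\|$ for large $j$. Once
$2t_jL<1-c$, this forces $x=y_j\in P_D(x-t_j\nabla f(x))$.
\end{proof}

\section{The Projection-based Method with Momentum}\label{sec:alg}

We state the method of Lapucci and Scuppa in a form that contains both of its
versions.

\begin{ggmm}
Take $x_{-1}=x_0\in D$, $0\le\tau<\alpha_{\min}\le\alpha_{\max}<\infty$,
$\beta_{\max}\ge0$, $c,\delta\in(0,1)$ and $a\ge1$, with $a>1$ if $\tau=0$.
Select one of the three stationarity notions as the stopping test. For
$k=0,1,\dots$, until $x_k$ passes this test:
\begin{enumerate}[label=\arabic*.]
\item Put $s_k=x_k-x_{k-1}$. Pick
$\alpha_{k0}\in[\alpha_{\min},\alpha_{\max}]$ and
$\beta_{k0}\in[0,\beta_{\max}]$, and define, for $j\in\N$,
\[
\alpha_{kj}=\delta^j\alpha_{k0},\qquad
\beta_{kj}=\beta_{k0}
\Big(\frac{\max\{\alpha_{kj}-\tau,0\}}{\alpha_{k0}-\tau}\Big)^{a}.
\]
\item For $j=0,1,\dots$, pick
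$y_{kj}\in P_D(x_k-\alpha_{kj}\nabla f(x_k)+\beta_{kj}s_k)$, until
\begin{equation}\label{eqn:test}
f(y_{kj})\le\mu_k-\frac{c}{2\alpha_{kj}}\|y_{kj}-x_k\|^2 .
\end{equation}
\item Call $j_k$ the accepted index, and put $\alpha_k=\alpha_{kj_k}$ and
$x_{k+1}=y_{kj_k}$.
\end{enumerate}
\end{ggmm}

The reference values $\mu_k$ follow one of two rules.
\begin{enumerate}
\item The \emph{max-rule}~\cite{GLL}:
$\mu_k=\max\{f(x_i)\mid\max\{0,k-M\}\le i\le k\}+\eta_k$, where $M\in\N$,
$\eta_k\ge0$ and $\sum_k\eta_k<\infty$. In~\cite{LS1} all $\eta_k$ are zero,
while~\cite{LS2} allows this relaxation.
\item The \emph{average-rule}~\cite{ZH}: $\mu_0\ge f(x_0)$ and
$\mu_k=(1-p)\mu_{k-1}+pf(x_k)$, where $p\in(0,1]$. For this rule we set $M=0$
and $\eta_k=0$.
\end{enumerate}
With $\sigma=c/(2\alpha_{\max})$, the test~\eqref{eqn:test} implies
\begin{equation}\label{eqn:descent}
f(x_k)+\sigma\|s_k\|^2\le\mu_{k-1}\qquad\forall\,k\ge1.
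\end{equation}
It follows that, under either rule,
\begin{equation}\label{eqn:mu}
f(x_k)\le\mu_k\qquad\text{and}\qquad\mu_{k+1}\le\mu_k+\eta_{k+1}.
\end{equation}

As in~\cite{LS1}, we absorb the momentum into the gradient. Setting
$g_{kj}=\nabla f(x_k)-(\beta_{kj}/\alpha_{kj})s_k$, we have
$y_{kj}\in P_D(x_k-\alpha_{kj}g_{kj})$. Since
$\max\{\alpha_{kj}-\tau,0\}\le\delta^j(\alpha_{k0}-\tau)$,
\begin{equation}\label{eqn:g}
\|g_{kj}-\nabla f(x_k)\|\le C\delta^{(a-1)j}\|s_k\|\le C\|s_k\|,
\qquad\text{where } C=\beta_{\max}/\alpha_{\min}.
\end{equation}
Finally, because $\mu_k\ge f(x_k)$, \emph{whenever $y_{kj}$
violates~\eqref{eqn:test}, the quadruple $(x_k,\alpha_{kj},g_{kj},y_{kj})$ is
a failed trial and $y_{kj}\ne x_k$.}

\subsection{Finite termination of the backtracking}\label{sec:finite}

\begin{proposition}\label{prop:finite}
Step~2 of iteration $k$ terminates in each of the following cases:
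\begin{enumerate}
\item $x_k$ is not B-stationary;
\item $\nabla f$ is locally Lipschitz, and either $\tau>0$ or $s_k=0$;
\item $\mu_k>f(x_k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that every index $j$ is rejected. If $\tau>0$ or $s_k=0$, then
$g_{kj}=\nabla f(x_k)$ for large $j$. Otherwise $a>1$, and
$g_{kj}\to\nabla f(x_k)$ by~\eqref{eqn:g}. So Proposition~\ref{prop:endless}
applies at $x_k$. Its first part excludes~(a). Its second part excludes~(b),
because $y_{kj}\ne x_k$. Lastly, \eqref{eqn:proj} gives $y_{kj}\to x_k$ and
$\|y_{kj}-x_k\|^2/\alpha_{kj}\to0$. The violated test~\eqref{eqn:test} thus
yields $f(x_k)\ge\mu_k$ in the limit, which excludes~(c).
\end{proof}

By~(a), GGMM is well defined when it stops at M- or at B-stationary points.
By~(b), it is well defined when it stops at P-stationary points, $\nabla f$ is
locally Lipschitz and $\tau>0$. This covers all the settings of~\cite{LS1}.

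\begin{remark}
For $\tau=0$, a locally Lipschitz gradient and the P-stationarity test,
\cite{LS2} requires either the max-rule with $\eta_k>0$ at B-stationary
iterates, or the average-rule with $p<1$. In the first case, (a) or~(c)
applies. In the second, (b) or~(c) applies, since $s_0=0$ and,
by~\eqref{eqn:descent}, $\mu_k-f(x_k)\ge(1-p)\sigma\|s_k\|^2$ for $k\ge1$.
\end{remark}

\subsection{Convergence to B- and P-stationary points}\label{sec:stat}

We first show that the steps entering and leaving a convergent subsequence
vanish. Arguing backwards from the largest value in a window goes back
to~\cite{GLL}. For methods without momentum, the argument is localized in
\cite[Sec.~5.2]{OW} and~\cite[Prop.~4.1]{JW}. We take the limit of the whole
window first. The induction on limits then becomes a chain of equalities, like
the one in~\cite[Lemma~3.8]{LMS} for reference values that are eventually
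constant.

\begin{proposition}\label{prop:steps}
Suppose that GGMM generates an infinite sequence $\{x_k\}$, and that
$x_k\to\bar x$ along an infinite set $K\subseteq\N$. Then the whole sequence
$\{\mu_k\}$ converges to $f(\bar x)$ and, along $K$,
\begin{equation}\label{eqn:limits}
x_{k-1}\to\bar x,\qquad x_{k+1}\to\bar x,\qquad
\sup_{j\in\N}\|g_{kj}-\nabla f(\bar x)\|\to0.
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eqn:mu}, the sequence $\mu_k-\sum_{i\le k}\eta_i$ is nonincreasing,
and it is bounded below along $K$. Hence $\mu_k$ has a finite limit $\mu^*$.
Moreover,
\begin{equation}\label{eqn:window}
\max_{1\le i\le M+1}f(x_{k+i})\to\mu^*,
\end{equation}
because this maximum equals $\mu_{k+M+1}-\eta_{k+M+1}$ under the max-rule and
$\mu_k+(\mu_{k+1}-\mu_k)/p$ under the average-rule.

By~\eqref{eqn:descent}, the pairs $(x_k,s_k)$, $k\in K$, are bounded. By
\eqref{eqn:proj} and~\eqref{eqn:g},
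\[
\|s_{k+1}\|\le2\alpha_{\max}\big(\|\nabla f(x_k)\|+C\|s_k\|\big)
\qquad\forall\,k,
\]
so boundedness passes from $(x_k,s_k)$ to $(x_{k+1},s_{k+1})$. Using this
$M+1$ times, we see that the windows $(x_{k-1},x_k,\dots,x_{k+M+1})$,
$k\in K$, are bounded. Let $(z_{-1},z_0,\dots,z_{M+1})$ be any of their
accumulation points. Then $z_0=\bar x$, and~\eqref{eqn:descent} gives
\[
f(z_i)+\sigma\|z_i-z_{i-1}\|^2\le\mu^*,\qquad i=0,\dots,M+1.
\]
So $f(z_i)=\mu^*$ forces $z_{i-1}=z_i$, and hence $f(z_{i-1})=\mu^*$.
By~\eqref{eqn:window}, $f(z_\ell)=\mu^*$ for some $\ell\ge1$. Descending from
$\ell$, we obtain $z_1=z_0=z_{-1}$ and $f(\bar x)=\mu^*$. This proves the
first two limits in~\eqref{eqn:limits}, and the third follows
from~\eqref{eqn:g}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{theo:main}
Suppose that GGMM generates an infinite sequence $\{x_k\}$, and let $\bar x$
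be an accumulation point. Then $\bar x$ is B-stationary, and hence
M-stationary. If $\nabla f$ is locally Lipschitz, then $\bar x$ is
P-stationary.
\end{theorem}

\begin{proof}
Choose an infinite set $K$ along which $x_k\to\bar x$,
$\alpha_{k0}\to t_0\ge\alpha_{\min}$, and $j_k$ either is constant or tends to
infinity. Put $t_j=\delta^jt_0$. For each fixed $j$ we have
$\alpha_{kj}\to t_j>0$ and, by~\eqref{eqn:limits},
$g_{kj}\to\nabla f(\bar x)$ along $K$.

Suppose that $j_k=j$ for all $k\in K$. Then
$x_{k+1}\in P_D(x_k-\alpha_{kj}g_{kj})$, and $x_{k+1}\to\bar x$
by~\eqref{eqn:limits}. In the limit,
$\bar x\in P_D(\bar x-t_j\nabla f(\bar x))$. So $\bar x$ is P-stationary, and
therefore B-stationary.

Suppose that $j_k\to\infty$, and fix $j$. For all large $k\in K$ the index $j$
is rejected, so $(x_k,\alpha_{kj},g_{kj},y_{kj})$ is a failed trial.
By~\eqref{eqn:proj}, these points $y_{kj}$ are bounded; let $y_j$ be one of
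their accumulation points. Then $(\bar x,t_j,\nabla f(\bar x),y_j)$ is a
failed trial. This holds for every $j$, so Proposition~\ref{prop:endless}
gives both claims.
\end{proof}

\begin{remark}
The PGM of~\cite{OW} has no momentum and uses the test
$f(y)\le\mu_k+c\langle\nabla f(x_k),y-x_k\rangle$, which
implies~\eqref{eqn:test} by~\eqref{eqn:proj}. Our proof applies to it if the
inequality in~\eqref{eqn:failed} is replaced by
$f(y)\ge f(x)+c\langle g,y-x\rangle$. Indeed, this condition is again closed,
and it gives $-(1-c)\langle g,y-x\rangle\le\|\nabla f(\xi)-g\|\,\|y-x\|$, from
which~\eqref{eqn:short} follows by~\eqref{eqn:proj}.
\end{remark}

\subsection{Convergence of the stationarity measure}\label{sec:measure}

It remains to prove the last assertion of~\cite[Thm.~4.12]{LS1}, which is
stated there for $\tau>0$ and a locally Lipschitz gradient. Neither hypothesis
is needed. We compare the accepted trial with the one before it, in a
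condensed form of the argument of~\cite[Prop.~4.4]{LS1}
and~\cite[Prop.~4.3]{LS2}; see also~\cite{JKMW,KM}.

\begin{theorem}\label{theo:measure}
Suppose that GGMM generates an infinite sequence $\{x_k\}$, and that
$x_k\to\bar x$ along an infinite set $K$. Then
\[
\lim_{k\in K,\,k\to\infty}d_{\NP(x_{k+1})}\big(-\nabla f(x_{k+1})\big)=0.
\]
\end{theorem}

\begin{proof}
Since $x_{k+1}\in P_D(x_k-\alpha_kg_{kj_k})$, the vector
$-g_{kj_k}-s_{k+1}/\alpha_k$ belongs to $\NP(x_{k+1})$. By~\eqref{eqn:limits},
$g_{kj_k}-\nabla f(x_{k+1})\to0$ along $K$. So it suffices to show that
$\|s_{k+1}\|/\alpha_k\to0$ along $K$.

If this fails, shrink $K$ so that the ratio stays above a positive constant.
As $s_{k+1}\to0$, we have $\alpha_k\to0$, and so $j_k\ge1$ for large $k\in K$.
For such $k$, write
\[
g=g_{kj_k},\quad \hat g=g_{k,j_k-1},\quad \hat y=y_{k,j_k-1},\quad
r=\|s_{k+1}\|,\quad \hat r=\|\hat y-x_k\|.
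\]
The point $\hat y$ was rejected at stepsize $\alpha_k/\delta$. Hence
$\hat r>0$, and $\hat r/\alpha_k\to0$ by~\eqref{eqn:limits} and
Proposition~\ref{prop:short}. Apply~\eqref{eqn:min} to $x_{k+1}$ with
$z=\hat y$, and to $\hat y$ with $z=x_{k+1}$. Adding the two inequalities
gives
\[
\frac{1-\delta}{2\alpha_k}\,(r^2-\hat r^2)
\le\langle g-\hat g,\hat y-x_{k+1}\rangle\le\|g-\hat g\|\,(r+\hat r).
\]
Dividing by $r+\hat r$, we find
$r/\alpha_k\le\hat r/\alpha_k+2\|g-\hat g\|/(1-\delta)$. The right-hand side
tends to zero by~\eqref{eqn:limits}, a contradiction.
\end{proof}

We also recover~\cite[Cor.~4.13]{LS1}.

\begin{corollary}
Suppose that GGMM generates an infinite sequence $\{x_k\}$. Then $f$ is
constant on the set of its accumulation points. If $\{x_k\}$ is bounded, then
$d_{\NP(x_k)}(-\nabla f(x_k))\to0$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:steps}, $f$ equals $\lim_k\mu_k$ at every
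accumulation point. If $\{x_k\}$ is bounded, then every infinite set of
indices has an infinite subset to which Theorem~\ref{theo:measure} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The stationarity theorems for GGMM reduce to one dichotomy. Along a convergent
subsequence, a bounded number of backtracks makes the limit a fixed point of a
projected gradient step. An unbounded number makes a whole search fail at the
limit, which is possible only at a stationary point. No lower bound on the
accepted stepsizes and no neighborhood estimate is required.

The momentum enters the asymptotic analysis only through the bound
$\|g_{kj}-\nabla f(x_k)\|\le C\|x_k-x_{k-1}\|$. The requirement that $\tau>0$
or $a>1$ serves only to make each search finite. Theorems~\ref{theo:main}
and~\ref{theo:measure} therefore hold for any other perturbation of the
gradient that obeys this bound, as long as the searches terminate.

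\begin{thebibliography}{99}

\bibitem{LS1} M.~Lapucci, D.~Scuppa: Fully convergent projection-based methods
with momentum under nonconvex geometric constraints. arXiv:2607.22510,
original version (July 2026).

\bibitem{LS2} M.~Lapucci, D.~Scuppa: Fully convergent projection-based methods
with momentum under nonconvex geometric constraints. arXiv:2607.22510, revised
version.

\bibitem{OW} G.~Olikier, I.~Waldspurger: Projected gradient descent
accumulates at Bouligand stationary points. SIAM J. Optim. 35 (2025).
arXiv:2403.02530.

\bibitem{JKMW} X.~Jia, C.~Kanzow, P.~Mehlitz, G.~Wachsmuth: An augmented
Lagrangian method for optimization problems with structured geometric
constraints. Math. Program. 199, 1365--1415 (2023).

\bibitem{KM} C.~Kanzow, P.~Mehlitz: Convergence properties of monotone and
nonmonotone proximal gradient methods revisited. J. Optim. Theory Appl. 195,
624--646 (2022).

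\bibitem{DM} A.~De~Marchi: Proximal gradient methods beyond monotony.
J. Nonsmooth Anal. Optim. 4 (2023). arXiv:2211.04827.

\bibitem{TSP} A.~Themelis, L.~Stella, P.~Patrinos: Forward-backward envelope
for the sum of two nonconvex functions: further properties and nonmonotone
linesearch algorithms. SIAM J. Optim. 28, 2274--2303 (2018).

\bibitem{Pau} E.~Pauwels: A note on stationarity in constrained optimization.
arXiv:2402.09831 (2024).

\bibitem{KY} K.~Kume, I.~Yamada: Asymptotic analysis of gradient mapping-type
stationarity measure for the sum of nonconvex nonsmooth functions and
applications to proximal gradient-type algorithms. arXiv:2609.03950 (2026).

\bibitem{RW} R.~T.~Rockafellar, R.~J.-B.~Wets: Variational Analysis. Springer,
Berlin (1998).

\bibitem{GLL} L.~Grippo, F.~Lampariello, S.~Lucidi: A nonmonotone line search
technique for Newton's method. SIAM J. Numer. Anal. 23, 707--716 (1986).

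\bibitem{ZH} H.~Zhang, W.~W.~Hager: A nonmonotone line search technique and
its application to unconstrained optimization. SIAM J. Optim. 14, 1043--1056
(2004).

\bibitem{JW} X.~Jia, K.~Wang: Convergence theory of Grippo-type nonmonotone
proximal gradient methods under local Lipschitz continuity and the
Kurdyka--{\L}ojasiewicz property. arXiv:2612.50481 (2027).

\bibitem{LMS} P.~Liu, B.~Mordukhovich, H.~Shen: Convergence analysis for a
class of nonmonotone descent methods in nonconvex optimization.
arXiv:2612.26320 (2026).

\end{thebibliography}
\end{document}
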